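\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\def\cO{\mathcal{O}}
\def\R{\mathbb{R}}
\def\spsm{{\tt SPSM}}
\def\cpsm{{\tt CPSM}}
\def\Var{\operatorname{Var}}
\def\KL{\operatorname{KL}}
\def\err{\operatorname{err}}

\title{One Unspecialized Pattern Is Enough:\\ Recovering Shared Submodels with Missing Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When covariates are missing in recurring patterns, the linear submodel of each pattern splits into a shared main model and a specialization. Stempfle, Panahi and Johansson give a recovery theorem for this decomposition in linear-Gaussian systems. It requires every covariate to be unspecialized in a strict majority of the patterns that contain it. We show that, for generic parameters, a single unknown pattern per covariate is enough. Our estimator, based on a convex completion of the covariance matrix, i) recovers the main model, the specializations and their zeros, ii) is root-$n$ consistent for data missing at random, and iii) remains consistent under any mechanism whose pattern probabilities are bounded away from zero. Its worst-case error has order $n^{-1/4}$ for data missing completely at random and $(\log n)^{-1/2}$ for the general mechanisms, and neither rate can be improved. We also show that recovery can be impossible without the genericity condition or without a restriction on the mechanism.
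\end{abstract}

\section{Introduction}
Data collected at several sites often contain no complete records, and some pairs of variables may never be measured together. A regression fitted at one site lets the recorded variables stand in for the absent ones. Its coefficients can therefore differ from those of the full system. To interpret such regressions, we need to know which coefficients have been altered in this way.

\emph{Sharing pattern submodels} (\spsm{}) describe each regression as a main model $\theta$ plus a pattern-specific specialization $\Delta$ \citep{spsm}. The main theorem of that paper states that $(\theta,\Delta)$ is recovered in the large-sample limit if each covariate is unspecialized in more than half of its patterns. The argument is a vote among the patterns. A vote fails when, for example, most sites omit the same important variable, since they then agree on the same wrong coefficient.

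The submodels, however, are marginals of one distribution, and the covariances within patterns show how they fit together. We use this to replace the majority by \emph{one pattern per covariate}. That pattern is unknown, may differ between covariates, and may be outnumbered by any number of patterns that agree on a wrong value.

Section~\ref{sec:method} describes the estimator, \emph{completed pattern submodels} (\cpsm{}). In Section~\ref{sec:theory} we prove its consistency, give a finite-sample bound, and show that the bound has the optimal dependence on the sample size. Section~\ref{sec:examples} explains why the assumptions are needed. It also shows that the original theorem cannot hold for arbitrary missingness mechanisms, as its statement allows.

\section{Estimation with Pattern Missingness}
We identify a missingness pattern with its set of \emph{observed} covariates. The random pattern $M$ takes values in a known family $\cO$ of $k$ subsets of $[d]$. Each has positive probability, and together they cover $[d]$. We see $n$ independent copies of $(M,X_M,Y)$. Let $H=\bigcup_{O\in\cO}O\times O$ be the set of pairs that are ever observed together.

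\begin{condition}[Linear-Gaussian system]\label{c:gauss}
$X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, and $Y=\theta^\top X+\alpha_M+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$.
\end{condition}

Data are \emph{missing at random} (MAR) if $\Pr(M=O\mid X,\epsilon)=\pi_O(X_O)$ for all $O\in\cO$, and \emph{missing completely at random} (MCAR) if these functions are constant. The mechanism has \emph{overlap} $\eta>0$ if $\Pr(M=O\mid X,\epsilon)\ge\eta$ for all $O\in\cO$. Subject to that bound, it may depend in any way on the missing values and the noise.

\subsection{Sharing Pattern Submodels}
Put $c=\Sigma\theta$. For $j\in O\subseteq[d]$, let $q_{O,j}\in\R^d$ be column $j$ of $(\Sigma_{OO})^{-1}$, padded with zeros. The submodel coefficients and their specializations are
\[
\beta_{O,j}=q_{O,j}^\top c,\qquad \Delta_{O,j}=\beta_{O,j}-\theta_j .
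\]
Thus $\Delta_O=(\Sigma_{OO})^{-1}\Sigma_{O,O^c}\theta_{O^c}$, which is the target of \citet{spsm}. Under MAR, $\beta_O$ is the slope of the Bayes predictor in pattern $O$. Under other mechanisms it need not be, but $(\theta,\Delta)$ still describes the underlying system.

Theorem~1 of \citet{spsm} assumes that $\Delta_{O,j}=0$ for a strict majority of the patterns containing $j$. We weaken this as follows.

\begin{condition}[One unspecialized pattern]\label{c:one}
For every $j\in[d]$, some pattern $O_j\in\cO$ contains $j$ and has $\Delta_{O_j,j}=0$.
\end{condition}

\section{Completed Pattern Submodels}\label{sec:method}
The estimator takes symmetric estimates $\hat\Sigma_{ij}$ for $(i,j)\in H$, an estimate $\hat c$, a threshold $\tau$ and a tolerance $r$. Below, $z=(O,j)$ ranges over pairs with $j\in O\in\cO$.

\paragraph{Fitting CPSM}
\begin{enumerate}
\item Compute the plug-in estimates $\hat q_z$ and $\hat\beta_z=\hat q_z^\top\hat c$.
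\item Let $\hat Z=\{z:|\hat\beta_z|\le\tau\}$. Let $\hat T$ be the set of $j$ for which no pair $(O,j)$ lies in $\hat Z$.
\item Among matrices $W\in\R^{[d]\times\hat T}$ whose square block $W_{\hat T}$ of rows in $\hat T$ is symmetric positive definite, find a solution $\hat W$ of
\begin{equation}\label{eq:program}
\begin{aligned}
\text{maximize}\quad&\log\det W_{\hat T}\\
\text{subject to}\quad&|W_{it}-\hat\Sigma_{it}|\le r&&\text{for }t\in\hat T,\ (i,t)\in H,\\
&|\hat q_z^\top W_{\cdot t}|\le r&&\text{for }t\in\hat T,\ z\in\hat Z,\\
&|W_{it}|\le2\max\nolimits_l\hat\Sigma_{ll}&&\text{for }t\in\hat T,\ i\in[d].
\end{aligned}
\end{equation}
Set $\hat\theta_{\hat T}=(\hat W_{\hat T})^{-1}\hat c_{\hat T}$, and $\hat\theta_j=0$ for $j\notin\hat T$.
\item For $t\in\hat T$, let $\tilde\theta_t$ be the value $\hat\beta_{O,t}$ closest to $\hat\theta_t$. Set $\tilde\theta_j=0$ for $j\notin\hat T$. Let $\tilde\Delta_{O,j}=\hat\beta_{O,j}-\tilde\theta_j$ if this exceeds $2\tau$ in absolute value, and $\tilde\Delta_{O,j}=0$ otherwise.
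\end{enumerate}
The output is $(\tilde\theta,\tilde\Delta)$. Step 3 is skipped if $\hat T$ is empty, and we return zero if a step is undefined. Program~\eqref{eq:program} is convex, has size polynomial in $d$ and $k$, and attains its maximum whenever it is feasible. We measure the error by
\[
\err=\max\{\|\tilde\theta-\theta\|_\infty,\ \|\tilde\Delta-\Delta\|_\infty\}.
\]

\paragraph{Estimating the Moments}
The missingness mechanism enters only through the inputs. Fix $\kappa\ge1$ such that $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, $\Var(\theta^\top X+\epsilon)\le\kappa$ and $\max_O\alpha_O^2\le\kappa$. We call the inputs \emph{$\delta$-accurate} if every $\hat\Sigma_{ij}$ with $(i,j)\in H$ and every $\hat c_j$ has error at most $\delta$.

\begin{restatable}[Moments]{lemma}{lemmoments}\label{l:moments}
Assume Condition~\ref{c:gauss} and let $\zeta\in(0,1)$. In each case below there are $\delta$-accurate estimates.
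\begin{enumerate}
\item[(a)] Under MCAR, let $p_*=\min_{(i,j)\in H}\Pr(i,j\in M)$. For an absolute constant $K$, if $np_*\ge K\log(2d/\zeta)$, we may take $\delta=K\kappa\sqrt{\log(2d/\zeta)/(np_*)}$ with probability at least $1-\zeta$.
\item[(b)] Under MAR, we may take $\delta=O_P(n^{-1/2})$.
\item[(c)] Under overlap $\eta$ with $n\ge4$, we may take $\delta=2\kappa z_n^{-2}\log(8d^2/(\eta^2\zeta))$ with probability at least $1-\zeta$. Here $\Pr(|\mathcal N(0,1)|>z_n)=1/\lfloor n/2\rfloor$, so $z_n^2\sim2\log n$.
\end{enumerate}
\end{restatable}

These estimates use known ideas: pairwise covariances, the ignorable likelihood \citep{rubin}, and the information in Gaussian tails \citep{ma,verchand}. Appendix~\ref{a:moments} gives the constructions and proofs.

\paragraph{Why Does Completion Help?}
Let $T$ be the support of $\theta$. The variable $q_{O,j}^\top X$ is proportional to the residual of $X_j$ given the rest of pattern $O$. If $\beta_{O,j}=0$, this residual is uncorrelated with $\theta^\top X$. Unless terms cancel, it is then uncorrelated with every $X_t$, $t\in T$, including those never observed with $X_j$. Each zero coefficient therefore gives linear equations for unobserved covariances. We will see that, subject to these equations, $\Sigma_{TT}$ has the largest possible determinant.

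\section{Optimality of Completed Models}\label{sec:theory}
Define vectors in $\R^T$ by $a_{O,j}=(q_{O,j}^\top\Sigma_{\cdot t})_{t\in T}$ and $b_j=(1\{t=j\})_{t\in T}$. Entry $t$ of $a_{O,j}$ is the coefficient of $X_j$ in the regression of $X_t$ on $X_O$. In particular, $a_{O,j}$ and $b_j$ agree on $T\cap O$. We have
\begin{equation}\label{eq:linear}
\beta_{O,j}=a_{O,j}^\top\theta_T,\qquad\Delta_{O,j}=(a_{O,j}-b_j)^\top\theta_T .
\end{equation}
Let $Z=\{z:\beta_z=0\}$.

\begin{condition}[Regularity]\label{c:reg}
(a) For all $j\in O\in\cO$, $\beta_{O,j}=0$ implies $a_{O,j}=0$, and $\Delta_{O,j}=0$ implies $a_{O,j}=b_j$.
(b) If $x\in\R^d$ satisfies $x_T=0$ and $q_z^\top x=0$ for all $z\in Z$, then $x=0$.
\end{condition}

There are finitely many pairs $z$, so a regular system has constants $\gamma,\rho\in(0,1]$ with
\begin{equation}\label{eq:margins}
|\beta_z|\ge\gamma\|a_z\|_\infty\ \text{ for all }z,\qquad
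\max_{z\in Z}|q_z^\top x|\ge\rho\|x\|_\infty\ \text{ whenever }x_T=0 .
\end{equation}
Empty maxima are zero. We write $s=|T|$ and let $w$ be the largest pattern size.

\subsection{Recovery in Linear-Gaussian Systems}
\subsubsection{When Is a System Regular?}

\begin{restatable}[Regularity is generic]{proposition}{propgeneric}\label{p:generic}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\Sigma$ and $T$, Condition~\ref{c:reg}(a) holds for all $\theta_T$ outside finitely many hyperplanes. If the entries of $\theta_T$ are independent with densities at most $L$, then $\gamma=\min\{1,\zeta/(2Lkw)\}$ is valid with probability at least $1-\zeta$.
\item[(b)] For every graph $G$ on $[d]$, and Lebesgue-almost every precision matrix $S=\Sigma^{-1}$ whose off-diagonal support lies in $G$, Condition~\ref{c:one} implies Condition~\ref{c:reg}(b) for all $\theta$.
\item[(c)] If $S_{ii}-\sum_{j\ne i}|S_{ij}|\ge g>0$ for all $i$, then Condition~\ref{c:one} implies Condition~\ref{c:reg}(b) with $\rho=\min\{1,g\}$.
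\end{enumerate}
\end{restatable}

The proof is in Appendix~\ref{a:generic}. Once the graph $G$ and the support $T$ are fixed, the systems that satisfy Condition~\ref{c:one} but are not regular form a null set. Condition~\ref{c:one} itself holds throughout such a class if each $j$ lies in a pattern $O$ for which $O\setminus\{j\}$ separates $j$ from $T\setminus O$ in $G$. Indeed, the Markov property then gives $a_{O,j}=b_j$. The estimator knows neither $G$ nor $T$.

\subsubsection{Consistency of CPSM}

\begin{restatable}[One pattern is enough]{theorem}{thmmain}\label{t:main}
Suppose that Conditions~\ref{c:gauss}--\ref{c:reg} hold and that the mechanism is MAR or has overlap. Run \cpsm{} on the corresponding estimates of Lemma~\ref{l:moments}, with $\tau=(\log n)^{-1/2}$ and $r=(\log n)^{-1/4}$. With probability tending to one, $\tilde\theta$ and $\tilde\Delta$ have exactly the same zeros as $\theta$ and $\Delta$. Moreover, $\err=O_P(n^{-1/2})$ under MAR and $\err=O_P(1/\log n)$ under overlap.
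\end{restatable}

Theorem~\ref{t:main} follows from a deterministic bound.

\begin{restatable}[Stability]{theorem}{thmstable}\label{t:stable}
Suppose that Conditions~\ref{c:gauss}--\ref{c:reg} hold with $s\ge1$, the inputs are $\delta$-accurate, and
\[
\tau\ge4\kappa^2w\delta,\qquad r\ge(2/\gamma+2\kappa\sqrt w)\,\tau,\qquad\xi:=4\kappa s\sqrt w\,r/\rho\le1/6 .
\]
Then $\hat T=T$, $\|\hat\theta-\theta\|_2\le4\kappa\sqrt\xi$ and $\err\le9\kappa\sqrt\xi$. If every nonzero $|\Delta_z|$ exceeds $9\kappa\sqrt\xi$, then $\tilde\Delta$ has the same zeros as $\Delta$, and $\err\le8\kappa^2w\delta$.
\end{restatable}

\begin{proof}[Proof sketch]
Both theorems are proved in full in Appendix~\ref{a:main}. The true matrix $\Sigma_{\cdot T}$ is feasible for~\eqref{eq:program}. The unknown patterns $O_t$ certify that the derivative of the objective at $\Sigma_{\cdot T}$ is small in every feasible direction. Strict concavity then places $\hat W_T$ near $\Sigma_{TT}$, and step 4 selects an unspecialized pattern for each covariate.
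\end{proof}

With the smallest permitted $\tau$ and $r$, we have $\xi\le64\kappa^4sw^2\delta/(\gamma\rho)$. Whenever this last quantity is at most $1/6$,
\begin{equation}\label{eq:uniform}
\err\le72\,\kappa^3w\sqrt{\frac{s\,\delta}{\gamma\rho}} .
\end{equation}
No lower bound on the nonzero specializations is needed here. By Lemma~\ref{l:moments}, the rate is $(\log(2d)/(np_*))^{1/4}$ under MCAR and $(\log n)^{-1/2}$ under overlap. The MCAR bound depends on how often pairs of covariates are observed, so the unspecialized patterns themselves may be rare.

\subsubsection{Can the Rates Be Improved?}
The uniform bound~\eqref{eq:uniform} has order $\sqrt\delta$, while the error at a fixed system has order $\delta$. No estimator avoids this loss in general.

\begin{restatable}[Lower bounds]{theorem}{thmlower}\label{t:lower}
There are a family of seven patterns on six covariates and constants $\kappa,\gamma,\rho,c_0>0$ with the following property. For all large $n$ and every estimator $\check\theta$, some system satisfying Conditions~\ref{c:gauss}--\ref{c:reg} with these constants, with uniformly distributed MCAR patterns, has
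\[
\Pr\big(\|\check\theta-\theta\|_\infty\ge c_0n^{-1/4}\big)\ge1/4 .
\]
For mechanisms with overlap $1/14$, the same holds with $(\log n)^{-1/2}$ in place of $n^{-1/4}$.
\end{restatable}

Appendix~\ref{a:lower} proves this by constructing two regular systems whose main models differ by order $h$, while all observable moments differ by $O(h^2)$.

\subsection{Relationship to Other Methods}
Table~\ref{tab} compares \cpsm{} with voting and with ordinary covariance completion.

\begin{table}[t]
\centering
\begin{tabular}{l|l}
Method & Sufficient condition for recovering $\theta$\\\hline
Voting & a majority of unspecialized patterns per covariate\\
Determinant completion of $\Sigma$ & $S_{ij}=0$ for every $(i,j)\notin H$\\
\cpsm{} & one unspecialized pattern per covariate, and regularity
\end{tabular}
\caption{Conditions for recovery, given consistent estimates of the observable moments.}\label{tab}
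\end{table}

With an unpenalized main model, \spsm{} is a voting method. Shifting $\theta_j$ against the $\Delta_{O,j}$ leaves its loss unchanged, so the fitted $\theta_j$ is a weighted median of the fitted submodel coefficients \citep[cf.][]{ollier}. Its penalty weights each pattern by the inverse of its sample size, and the majority in its hypothesis should be weighted accordingly. Under the unweighted majority condition, the plain median of the $\hat\beta_{O,j}$ is consistent under MAR or overlap by Lemma~\ref{l:moments}, without regularity.

Ordinary maximum-determinant completion recovers $\Sigma$, and hence $\theta=\Sigma^{-1}c$, if $S$ vanishes outside $H$ \citep[see][Theorem~2.1]{vinci}. When $T=[d]$, our conditions imply this hypothesis and step 3 is essentially that classical method. The new identification argument concerns $T\ne[d]$. There, $S$ may have nonzero entries outside $H$, and ordinary completion can return the wrong $\theta$.

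\section{Examples}\label{sec:examples}
\subsection{A System Beyond Voting and Ordinary Completion}
Take the patterns $\{1,2\},\{2,3\},\{3,4\},\{1,4\}$ and $\theta=e_1$. Let the variances be one, with $\Sigma_{12}=\Sigma_{23}=\Sigma_{24}=\Sigma_{34}=1/2$ and $\Sigma_{13}=\Sigma_{14}=1/4$. Covariate 1 is never specialized. Covariates 2, 3 and 4 are unspecialized only in $\{1,2\}$, $\{2,3\}$ and $\{1,4\}$, respectively, so their votes are tied. Condition~\ref{c:reg}(a) is automatic when $s=1$. In Condition~\ref{c:reg}(b), these three patterns force $x_2$, $x_3$ and $x_4$ to vanish in turn. Theorem~\ref{t:main} therefore applies.

The maximum-determinant completion $\Sigma^*$ has an inverse $S^*$ with $S^*_{13}=S^*_{24}=0$, by its first-order conditions. Suppose that $S^*c=e_1$. Then $\Sigma^*_{13}=c_3=1/4$, so $X_1$ and $X_3$ are independent given $X_2$ under $\Sigma^*$. Eliminating $X_4$ from $S^*$ gives $S^*_{14}S^*_{34}=0$. In either case $\Sigma^*$ is a Markov chain, which forces $\Sigma_{14}=1/8$ or $\Sigma_{34}=1/16$. Both are false, so ordinary completion fails.

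\subsection{Why the Assumptions Are Needed}

\begin{restatable}[Indistinguishable systems]{proposition}{propneed}\label{p:need}
In each case below, there are two systems satisfying Condition~\ref{c:gauss} with different $\theta$ and the same law of $(M,X_M,Y)$.
\begin{enumerate}
\item[(a)] Both are regular with $\Delta=0$. Their mechanisms depend only on $X$ and give every pattern positive conditional probability.
\item[(b)] Both are regular and MCAR, and one satisfies Condition~\ref{c:one}.
\item[(c)] Both are MCAR and the first is regular. For any prescribed $k_1,k_2\ge1$, covariate 1 lies in $k_1+k_2$ patterns. It is unspecialized in exactly $k_1$ of them in the first system, and in the other $k_2$ in the second. No other covariate is ever specialized.
\end{enumerate}
\end{restatable}

The proof is in Appendix~\ref{a:need}. By (a), no estimator satisfies the theorem of \citet{spsm} for arbitrary $M$. By (b), Condition~\ref{c:one} cannot be dropped.

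Part (c) with $k_1=k_2$ shows that, without regularity, ``more than half'' cannot even be weakened to ``half''. With $k_1=1<k_2$, it shows that no estimator is consistent both on all the systems of Theorem~\ref{t:main} and on all systems with a majority. Our theorem omits the irregular majority systems, and some omission of this kind is unavoidable.

\section{Related Work}
\emph{Shared models with sparse deviations} were studied by \citet{gross} and \citet{ollier}. \citet{huang} and \citet{li} obtain minimax rates for the task coefficients when all tasks observe the same covariates. In this work the common coefficient is estimated or defined as a median or a mode. Related plurality rules are used for invalid instruments \citep{guo}. In our setting $\theta$ is the coefficient of the full system, and need be neither a median nor a mode. \citet{ghosh} assume that one of several adjustment sets is valid, and obtain inference for a reweighted population without identifying that set.

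For \emph{prediction with missing values}, \citet{neumiss} derive Bayes predictors and \citet{ayme} give minimax rates. These results do not concern the decomposition into $\theta$ and $\Delta$. \citet{kundu} and \citet{risebrow} estimate a full regression with the help of complete reference or unlabelled samples, which we do not have. Our overlap condition is a form of the realizable contamination model of \citet{ma}. In that model, \citet{verchand} establish the $1/\log n$ rate for Gaussian covariances.

\emph{Maximum-determinant completion} goes back to \citet{dempster} and \citet{grone}. The graph quilting work of \citet{vinci} is the closest precedent for step 3, and \citet{keret} reconstruct graphs from several sources under a faithfulness-type assumption. Program~\eqref{eq:program} differs from ordinary completion in two ways: it takes constraints from the zeros of the outcome regressions, and it maximizes the determinant of the predictive block alone. Condition~\ref{c:reg}(a) is a faithfulness condition, and its genericity is shown in the usual way \citep{meek}. The passage from a dual certificate to a Bregman divergence bound is familiar from inverse problems \citep{burger}.

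\section{Conclusion}
In regular linear-Gaussian systems, one unspecialized pattern per covariate determines the main model and all specializations. This holds under MAR and under informative missingness with overlap, and \cpsm{} attains the optimal worst-case rates in $n$ under MCAR and under overlap. We do not claim an optimal dependence on $s,w,\kappa,\gamma$ or $\rho$. The tuning behind~\eqref{eq:uniform} uses bounds on the system's constants, and the likelihood used for general MAR inputs is not concave. Adaptive tuning and an efficient algorithm for those inputs remain open.

\appendix
\section{Technical appendix}

\subsection{Estimating the moments}\label{a:moments}
\lemmoments*
\begin{proof}
(a) Estimate each covariance by the sample covariance over the records containing both variables. By Chernoff's bound, there are at least $np_*/2$ such records, except with probability $e^{-np_*/8}$. Given which records these are, they are independent and identically distributed, and the centered variables are sub-Gaussian with variance proxy $O(\kappa)$. Since $\alpha_M$ is independent of $X$, the population covariances in these records are $\Sigma_{ij}$ and $c_j$. Bernstein's inequality and a union bound over at most $2d^2$ entries give the claim.

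(b) Given $M=O$, the vector $X_O$ has a density and finite moments, so its covariance is nonsingular. Under MAR, given also $X_O$, the outcome is an affine function with slope $\beta_O$ plus independent Gaussian noise. Least squares within the pattern, with an intercept, therefore estimates $\beta_O$ at rate $n^{-1/2}$. Since $c_O=\Sigma_{OO}\beta_O$, it remains to estimate $\Sigma$ on $H$ at this rate.

Let $\Psi$ be the set of $\psi=(\mu',(\Sigma'_{ij})_{(i,j)\in H})$ that have a positive semidefinite completion and satisfy $\Sigma'_{OO}\succ0$ for every pattern. The true value $\psi^*$ is an interior point. Let $\phi_{\psi,O}$ be the density of $\mathcal N(\mu'_O,\Sigma'_{OO})$, with $\phi_{\psi,\emptyset}=1$. The ignorable likelihood estimate $\hat\psi$ minimizes
\[
F(\psi,\hat m)=\sum_{O\ne\emptyset}\hat p_O\,\KL\big(\mathcal N(\hat\mu_O,\hat V_O)\,\big\|\,\mathcal N(\mu'_O,\Sigma'_{OO})\big)
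\]
over $\Psi$. Here $\hat m$ collects the frequencies $\hat p_O$, sample means $\hat\mu_O$ and sample covariances $\hat V_O$ of the patterns. It is root-$n$ consistent for its population value $m$. The function $F$ is smooth. It diverges when a mean or a block becomes unbounded, or a block becomes singular, uniformly for $\hat m$ near $m$. The minimizers therefore lie in a fixed compact subset of $\Psi$ when $\hat m$ is near $m$.

For every $\psi\in\Psi$, the function $\pi_O(x_O)\phi_{\psi,O}(x_O)$ is the density of a probability law $Q_\psi$ of $(O,x_O)$. To see this, integrate the almost-everywhere identity $\sum_O\pi_O(x_O)=1$ against a Gaussian completion of $\psi$. If the completion is singular, add $tI$ and let $t\downarrow0$. Since $\log\phi_{\psi,O}$ is quadratic,
\[
F(\psi,m)-F(\psi^*,m)=\KL(Q_{\psi^*}\|Q_\psi).
\]
This vanishes only if $\phi_{\psi,O}=\phi_{\psi^*,O}$ almost everywhere on $\{\pi_O>0\}$ for every $O$. These sets have positive measure, so $\psi=\psi^*$. Hence $\hat\psi$ is consistent.

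The Hessian of $F(\cdot,m)$ at $\psi^*$ is the Fisher information of $Q_\psi$. On each pattern, a directional score is a polynomial. It vanishes on a set of positive measure only if the direction is zero on that pattern's mean and covariance block. The Hessian is thus positive definite. By the implicit function theorem, $\hat\psi$ is a smooth function of $\hat m$ near $m$, which gives the rate.

(c) Put $n'=\lfloor n/2\rfloor$ and $U=(X,\theta^\top X+\epsilon)$. Fix a pattern $O$ and a nonzero vector $v$ supported on $O$ and the last coordinate. Let $\sigma_v^2=\Var(v^\top U)$. For $i\le n'$, let $D_i=|v^\top(U^{(2i)}-U^{(2i-1)})|$ if both records have pattern $O$, and $D_i=0$ otherwise. This is observable because $\alpha_O$ cancels. Define $\hat\sigma_v^2=\max_iD_i^2/(2z_n^2)$.

Write $G(x)=\Pr(|\mathcal N(0,1)|>x)$. For $x>0$, overlap gives
\[
\eta^2G(x)\le\Pr(D_i>\sqrt2\,\sigma_vx)\le G(x).
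\]
The function $G(x)e^{x^2/2}=\sqrt{2/\pi}\int_0^\infty e^{-xy-y^2/2}\,dy$ is decreasing. For $u>0$, it follows that $G(\sqrt{z_n^2+2u})\le e^{-u}/n'$, and that $G(\sqrt{z_n^2-2u})\ge e^u/n'$ if $2u<z_n^2$. Consequently,
\[
\Pr\big(|\hat\sigma_v^2-\sigma_v^2|>2u\sigma_v^2/z_n^2\big)\le e^{-u}+\exp(-\eta^2e^u)\le2e^{-u}/\eta^2 .
\]
This also holds if $2u\ge z_n^2$, when the lower deviation is impossible.

Estimate the covariance of coordinates $i$ and $j$ of $U$ by $(\hat\sigma^2_{e_i+e_j}-\hat\sigma^2_{e_i-e_j})/4$, using one fixed pattern that contains them and setting $\hat\sigma_0^2=0$. Outside the exceptional events, the error is at most $2\kappa u/z_n^2$. There are at most $4d^2$ directions, so $u=\log(8d^2/(\eta^2\zeta))$ suffices.
\end{proof}

\subsection{Regularity is generic}\label{a:generic}
\propgeneric*
\begin{proof}
(a) By~\eqref{eq:linear}, a violation requires $\theta_T$ to be orthogonal to one of finitely many nonzero vectors determined by $\Sigma$ and $T$. If $a_z\ne0$, condition on all entries of $\theta_T$ except one at which $|a_z|$ is largest. This gives $\Pr(|a_z^\top\theta_T|<\gamma\|a_z\|_\infty)\le2L\gamma$. There are at most $kw$ pairs $z$.

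(b) Under Condition~\ref{c:one}, $(O_u,u)\in Z$ for every $u\notin T$. It suffices that the square matrix $((q_{O_u,u})_v)_{u,v\notin T}$ be invertible. For each $T$ and each choice of the $O_u$, its determinant is a rational function of the free entries of $S$, and it equals one at $S=I$. It therefore vanishes only on a null set. There are finitely many choices.

(c) We use the classical fact that Gaussian elimination preserves diagonal dominance. Eliminating an index $l$ replaces $S_{ij}$ by $S_{ij}-S_{il}S_{lj}/S_{ll}$. The dominance gap of row $i$ is then at least
\[
g+|S_{il}|-|S_{il}|\sum_{j\ne l}|S_{lj}|/S_{ll}\ge g .
\]
Each $(\Sigma_{OO})^{-1}$ is obtained from $S$ by such eliminations. For $x\ne0$ with $x_T=0$, choose $u$ with $|x_u|=\|x\|_\infty$. Then $(O_u,u)\in Z$ and $|q_{O_u,u}^\top x|\ge g\|x\|_\infty$.
\end{proof}

\subsection{Stability and consistency}\label{a:main}
\thmstable*
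\begin{proof}
The assumptions imply $\delta\le\tau\le r/4\le\xi/16$, $\kappa w\delta\le1/2$ and $2\tau/\gamma\le r<1$.

\emph{Submodel errors.} We have $\|q_z\|_2\le\kappa$ and $\|q_z\|_1\le\kappa\sqrt w$. Also $\|\beta_O\|_2\le\kappa$, since $\beta_O^\top\Sigma_{OO}\beta_O\le\theta^\top\Sigma\theta\le\kappa$. The matrix $D=\hat\Sigma_{OO}-\Sigma_{OO}$ has operator norm at most $w\delta$, so $\|(\hat\Sigma_{OO})^{-1}\|\le2\kappa$. On the coordinates in $O$,
\[
\hat q_z-q_z=-(\hat\Sigma_{OO})^{-1}Dq_z,\qquad
\hat\beta_O-\beta_O=(\hat\Sigma_{OO})^{-1}(\hat c_O-c_O-D\beta_O).
\]
Therefore
\begin{equation}\label{eq:pert}
\|\hat q_z-q_z\|_2\le2\kappa^2w\delta\le\tau/2,\qquad|\hat\beta_z-\beta_z|\le4\kappa^2w\delta\le\tau .
\end{equation}

\emph{Support.} By~\eqref{eq:pert}, $Z\subseteq\hat Z$. If $u\notin T$, then $(O_u,u)\in Z$, so $u\notin\hat T$. Conversely, every $z\in\hat Z$ has $|\beta_z|\le2\tau$, and~\eqref{eq:margins} gives
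\begin{equation}\label{eq:small}
\|a_z\|_\infty\le2\tau/\gamma<1 .
\end{equation}
For $t\in T$, entry $t$ of $a_{O,t}$ equals one, so $(O,t)\notin\hat Z$. Thus $\hat T=T$.

\emph{Feasibility.} The matrix $\Sigma_{\cdot T}$ meets the first constraint of~\eqref{eq:program} because $\delta\le r$. By~\eqref{eq:pert} and~\eqref{eq:small}, $|\hat q_z^\top\Sigma_{\cdot t}|\le2\tau/\gamma+\kappa\tau/2\le r$ for $z\in\hat Z$. Finally, $\delta\le\Sigma_{ll}/2$ for every $l$, so
\[
\max_l\Sigma_{ll}\le2\max_l\hat\Sigma_{ll}\le3\kappa .
\]
Hence $\Sigma_{\cdot T}$ is feasible, and every entry of $\hat W$ is at most $3\kappa$ in absolute value.

\emph{The certificate.} Define
\[
C=\Sigma_{TT},\qquad\hat C=\hat W_T,\qquad E=\hat W-\Sigma_{\cdot T},\qquad R=E-\Sigma_{\cdot T}C^{-1}(\hat C-C).
\]
The rows of $R$ indexed by $T$ vanish. For $z\in Z$, regularity gives $q_z^\top\Sigma_{\cdot T}=0$, so
\[
|q_z^\top R_{\cdot t}|=|q_z^\top\hat W_{\cdot t}|\le r+3\kappa\sqrt w\,\tau/2\le2r .
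\]
By~\eqref{eq:margins}, $\|R_{\cdot t}\|_\infty\le2r/\rho$ for every $t\in T$.

Now fix $t\in T$ and put $q=q_{O_t,t}$. Conditions~\ref{c:one} and~\ref{c:reg}(a) give $q^\top\Sigma_{\cdot T}=b_t^\top$. Multiplying the definition of $R$ by $q^\top$ yields
\[
\big(C^{-1}(\hat C-C)\big)_{tt}=q^\top E_{\cdot t}-q^\top R_{\cdot t}.
\]
The vector $q$ is supported on $O_t$, where $|E_{it}|\le r+\delta\le2r$. The right side is thus at most $\kappa\sqrt w(2r+2r/\rho)\le\xi/s$. Summing over $t$,
\begin{equation}\label{eq:trace}
\operatorname{tr}\big(C^{-1}(\hat C-C)\big)\le\xi .
\end{equation}

\emph{Curvature.} Let $x_1,\dots,x_s>0$ be the eigenvalues of $B=C^{-1/2}\hat CC^{-1/2}$, and put $f(x)=x-1-\log x\ge0$. Optimality gives $\det\hat C\ge\det C$. With~\eqref{eq:trace}, this implies $\sum_if(x_i)\le\xi\le1/6$. As $f>1/6$ on $(0,1/2]$, every $x_i$ exceeds $1/2$. For $x\ge1/2$, Taylor's theorem gives
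\[
f(x)\ge\frac{(x-1)^2}{2\max\{1,x\}^2}\ge\frac{(1-1/x)^2}{8}.
\]
Hence $\|B^{-1}-I\|\le\sqrt{8\xi}$ and $\|\hat C^{-1}\|\le2\kappa$. Since $c_T=C\theta_T$,
\[
\hat\theta_T-\theta_T=\hat C^{-1}(\hat c_T-c_T)+C^{-1/2}(B^{-1}-I)C^{1/2}\theta_T .
\]
Using $\|C^{1/2}\theta_T\|_2^2\le\kappa$ and $\delta\le\xi/(4s)$, we obtain
\[
\|\hat\theta-\theta\|_2\le2\kappa\sqrt s\,\delta+\kappa\sqrt{8\xi}\le4\kappa\sqrt\xi .
\]

\emph{Selection.} Suppose step 4 selects the pattern $O$ for $t\in T$. Comparison with $O_t$ gives
\[
|\tilde\theta_t-\theta_t|\le|\hat\beta_{O_t,t}-\hat\theta_t|+|\hat\theta_t-\theta_t|\le\tau+8\kappa\sqrt\xi .
\]
Thresholding changes a value by at most $2\tau$, so $\err\le4\tau+8\kappa\sqrt\xi\le9\kappa\sqrt\xi$.

We also have $|\Delta_{O,t}|\le2\tau+8\kappa\sqrt\xi\le9\kappa\sqrt\xi$. Under the last assumption of the theorem, this forces $\Delta_{O,t}=0$. Then $\|\tilde\theta-\theta\|_\infty\le4\kappa^2w\delta$ by~\eqref{eq:pert}. Each difference $\hat\beta_{O',j}-\tilde\theta_j$ is within $8\kappa^2w\delta\le2\tau$ of $\Delta_{O',j}$. Nonzero specializations exceed $4\tau$ in absolute value, so thresholding removes exactly the zero ones.
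\end{proof}

\thmmain*
\begin{proof}
Let $\delta_n$ be the largest input error. By Lemma~\ref{l:moments}, it is $O_P(n^{-1/2})$ under MAR and $O_P(1/\log n)$ under overlap. In both cases $\delta_n/\tau\to0$ in probability, $\tau/r\to0$ and $r\to0$. If $s\ge1$, all assumptions of Theorem~\ref{t:stable}, including the last, hold with $\delta=\delta_n$ with probability tending to one. The conclusions follow, since also $\tilde\theta_t\to\theta_t\ne0$ for $t\in T$. If $s=0$, every $\beta_z$ vanishes. The bound~\eqref{eq:pert} still applies, and shows that the output is zero with probability tending to one.
\end{proof}

\subsection{Lower bounds}\label{a:lower}
We first show how a mechanism can hide the difference between two systems.

\begin{lemma}[Masking]\label{l:mask}
Let $\emptyset\in\cO$. Suppose that, under two laws $A$ and $B$ of $(X,V)$, the variable $V$ has the same distribution, and each $(X_O,V)$ has positive densities $f_O^A$ and $f_O^B$. Under $A$, assign each nonempty pattern the conditional probability
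\[
\pi_O=k^{-1}\min\{1,\ f_O^B(X_O,V)/f_O^A(X_O,V)\},
\]
and give the remainder to $\emptyset$. Do the same under $B$ with the roles exchanged. Then $(M,X_M,V)$ has the same law under $A$ and $B$.
\end{lemma}
\begin{proof}
On a nonempty pattern, both laws have density $k^{-1}\min\{f_O^A,f_O^B\}$. On the empty pattern, both equal the law of $V$ minus the $V$-marginals of the other patterns.
\end{proof}

\thmlower*
\begin{proof}
Use the patterns $\{1,2,3\}$, $\{2,3,4\}$, $\{3,4,5\}$, $\{4,5,6\}$, $\{1\}$, $\{6\}$ and $\emptyset$. Set $\mu=0$, $\alpha=0$ and $\lambda=1/2$, and let $h>0$ be small.

\emph{Two covariance matrices.} In both systems the variances are one, and $(X_2,\dots,X_5)$ is a Markov chain with successive correlations $\lambda,h,\lambda$. The remaining entries are $\Sigma_{i1}=\Sigma_{7-i,6}=x_i$ for $i=2,\dots,6$, with $x_2=\lambda$. Both matrices are invariant under the reflection $i\mapsto7-i$.

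System $A$ is the Markov chain with correlations $\lambda,\lambda,h,\lambda,\lambda$. Thus
\[
(x_3,x_4,x_5,x_6)=(\lambda^2,\lambda^2h,\lambda^3h,\lambda^4h).
\]
In system $B$, set $x_6=0$ and require
\begin{equation}\label{eq:system}
x_3=g_1\lambda+g_2x_4,\qquad x_4=g_1x_5+g_2x_3,\qquad x_5=\frac{\lambda x_4}{1+x_3}.
\end{equation}
Here $g_1=\lambda(1-h^2)/(1-\lambda^2h^2)$ and $g_2=h(1-\lambda^2)/(1-\lambda^2h^2)$ are the coefficients of $X_3$ regressed on $(X_2,X_4)$. The first two equations say that the residual of this regression is uncorrelated with $X_1$ and $X_6$. The third says that the residual of $X_2$ on $(X_1,X_3)$, namely $X_2-\lambda(X_1+X_3)/(1+x_3)$, is uncorrelated with $X_6$.

At $h=0$, the equations have the solution $(\lambda^2,0,0)$, with Jacobian determinant $1/(1+\lambda^2)$. The implicit function theorem gives a smooth solution, and differentiating~\eqref{eq:system} shows that
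\[
x_3=\lambda^2+O(h^2),\qquad x_4=(\lambda^2-\lambda^6)h+O(h^2),\qquad x_5=(\lambda^3-\lambda^5)h+O(h^2).
\]
The two covariance matrices coincide and are positive definite at $h=0$. On $H$, they differ only at the pairs $\{1,3\}$ and $\{4,6\}$, and there by $O(h^2)$.

\emph{Two outcomes.} Put $\theta^A=(e_1+e_6)/(1+\lambda^4h)$ and $\theta^B=e_1+e_6$. Choose the noise variances so that $\Var Y=3$. In both systems,
\[
c_1=1,\qquad c_2=\lambda+(\lambda^3-\lambda^5)h+O(h^2),\qquad c_3=\lambda^2+(\lambda^2-\lambda^6)h+O(h^2),
\]
and $c_{7-i}=c_i$. The covariance matrices of $(X_O,Y)$ therefore differ by $O(h^2)$ for every pattern. Their eigenvalues are bounded above and away from zero. On the other hand, $\|\theta^A-\theta^B\|_\infty\ge\lambda^4h/2$.

\emph{The conditions.} For small $h$, one constant $\kappa$ serves both systems. In both, $a_z=0$ for the four pairs $z=(\{j-1,j,j+1\},j)$, $j=2,\dots,5$. Covariate 1 is unspecialized in $\{1,2,3\}$ under $A$ and in $\{1\}$ under $B$. Covariate 6 follows by reflection. Thus Condition~\ref{c:one} holds.

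At $h=0$, the four vectors $q_z$ above are columns $2,\dots,5$ of $\Sigma^{-1}$. Their rows $2,\dots,5$ form a positive definite matrix. By continuity, one constant $\rho>0$ is valid for all small $h$.

Up to reflection, five pairs $z$ remain. For $(\{1\},1)$, $(\{1,2,3\},1)$, $(\{2,3,4\},2)$ and $(\{2,3,4\},4)$, the vectors $a_z$ tend to $(1,0)$, $(1,0)$, $(\lambda,0)$ and $(0,\lambda^2)$ as $h\to0$. For $(\{1,2,3\},3)$, the first entry of $a_z$ is exactly zero. Since $\theta_T\to(1,1)$, the constant $\gamma=1/2$ is valid for small $h$. This gives the first implication of Condition~\ref{c:reg}(a). The second is the same as the first for $j\notin T$. For $j\in T$, it holds because $a_{O,j}-b_j$ has at most one nonzero entry.

\emph{Testing.} Suppose the two laws of the sample have total variation distance at most $1/2$. By Le Cam's two-point bound, every estimator then errs by at least $\lambda^4h/4$ with probability at least $1/4$ under one of them.

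With uniform MCAR patterns, the Kullback--Leibler divergence per record is $O(h^4)$. By Pinsker's inequality, we may take $h$ to be a small constant times $n^{-1/4}$.

For overlap, apply Lemma~\ref{l:mask} with $V=Y$. Then replace each $\pi_O$, $O\ne\emptyset$, by $\max\{\pi_O,1/14\}$. The empty pattern keeps probability at least $1/7$, so both mechanisms have overlap $1/14$. The replacement matters only where a density ratio is below $1/2$. Now
\[
\big|\log(f_O^A/f_O^B)(X_O,Y)\big|\le K_1h^2\big(1+\|X_O\|_2^2+Y^2\big),
\]
so this event has probability at most $K_2e^{-c_1/h^2}$ under either system, for constants $K_1,K_2,c_1>0$. The two laws of the sample are therefore within $2nK_2e^{-c_1/h^2}$ in total variation. Taking $h^2=c_1/(2\log n)$ completes the proof.
\end{proof}

\subsection{Indistinguishable systems}\label{a:need}
\propneed*
\begin{proof}
Throughout, $\mu=0$ and $\alpha=0$. In (b) and (c), the patterns are uniform and MCAR, so it suffices to match $\Sigma$ on $H$, the vector $c$ and $\Var Y$.

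(a) Take $\Sigma=I_2$, the patterns $\{1\},\{2\},\emptyset$, and $\theta^A=(1,2)$, $\theta^B=(2,1)$. Both systems are regular with $\Delta=0$. Apply Lemma~\ref{l:mask} with $V=\theta^\top X$, which has law $\mathcal N(0,5)$ in both. The mechanisms depend only on $X$, and all pattern probabilities are positive. Adding independent standard Gaussian noise to $V$ preserves the equality of laws.

(b) Take the patterns $\{1\}$ and $\{2\}$, unit variances and $\Var Y=5$. The first system has $\Sigma_{12}=0$ and $\theta=(3/2,3/2)$. The second has $\Sigma_{12}=1/2$ and $\theta=(1,1)$. Both are regular with $c=(3/2,3/2)$, and the first has $\Delta=0$.

(c) Let $d=4+k_1+k_2$. The patterns are $\{3\}$, $\{4\}$, the sets $\{1,2,4+i\}$ for $1\le i\le k_1$, and the sets $\{1,4+i\}$ for $k_1<i\le k_1+k_2$. The first system has
\[
\Sigma^A=I+h(e_1e_2^\top+e_2e_1^\top),\qquad\theta^A=(1,\dots,1).
\]
Here $T=[d]$, and $\beta_{O,1}=1+h$ in the last $k_2$ patterns. Every other pair has $a_{O,j}=b_j$ and $\beta_{O,j}=1$. This system is therefore regular.

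For the second system, take $\theta^B=\theta^A+he_1$ and $\Sigma^B=\Sigma^A+E$. The matrix $E$ is symmetric, with zero diagonal, and its nonzero entries above the diagonal are
\[
E_{13}=E_{14}=-h/2,\qquad E_{23}=E_{24}=-h^2/2,\qquad E_{34}=h/2+h^2 .
\]
All of them lie outside $H$. Direct multiplication gives $E\theta^B=-he_1-h^2e_2=-h\Sigma^Ae_1$, so $\Sigma^B\theta^B=\Sigma^A\theta^A$. For small $h>0$, both matrices are positive definite, and positive noise variances can be chosen so that $\Var Y=2d$. The two systems then have the same observed law and the same coefficients $\beta_{O,j}$. Since $\theta^B_1=1+h$, the unspecialized patterns are as claimed.
\end{proof}

\end{document}
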